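# On Mixtures of Semiparametric Exponential Family Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study data drawn from at most $K$ unobserved classes. Each class follows a semiparametric exponential family graphical model on $d$ nodes, with its own bounded-degree graph and its own unknown base measures. We prove that $K^{O(1)}\log d$ observations determine the graph of every class of weight at least $1/K$ up to $O(\log K)$ edges, and that this error is optimal. No separation, rank, incoherence or correlation decay condition is imposed. For sub-Gaussian nodes we obtain a computational tradeoff: time $(dK)^{O(t)}$ suffices for $tK^{O(1/t)}$ wrong edges. In particular, for every fixed $a>0$, an error of $O(K^a)$ edges is attainable in polynomial time. A statistical query lower bound matches this tradeoff up to the constants in the exponents. If the graphs differ from one another in $C\log K$ edges and all weights are at least $1/K$, the graphs are recovered exactly.

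## 1 Introduction

Estimating the conditional independence graph of a random vector $X=(X_1,\dots,X_d)^T$ usually requires a model for each coordinate. Yang, Ning and Liu (2014) removed this requirement by treating the base measure of each node as an unknown nuisance parameter. Their theory still assumes that all observations share the same base measures and the same graph. Mixed data are often pooled over unrecorded batches, cell types or genres, and then neither assumption is safe.

This paper lets both depend on a hidden class $U\in\{1,\dots,K\}$. Given $U=v$, the law of $X$ is

$$P_v(dx)\ \propto\ \exp\Big(\sum_{j<k}\beta^v_{jk}x_jx_k\Big)\prod_{j=1}^d\mu^v_j(dx_j),\tag{1.1}$$

and $G_v$ is the graph of the nonzero $\beta^v_{jk}$. The graphs are not identifiable, since mixing two independence models can produce an edge. We ask how much of the graphs can be lost in this way, and whether the rest can be computed. We have three contributions.

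First, we show that the minimax number of wrong edges is of order $\log K$, however large $d$ is. The upper bound uses $K^{O(1)}\log d$ observations, and the lower bound holds at every sample size. The classes may be arbitrarily close to one another, and the degree of the union of their graphs may grow with $K$.

Second, we quantify the computational cost. Our algorithm has an integer parameter $t$. For sub-Gaussian nodes it runs in time $(dK)^{O(t)}$ and makes $tK^{O(1/t)}$ errors. Statistical query algorithms with resources $d^{ct}$ make at least order $K^{1/t}$ errors when $d$ is large, even if all classes share one graph.

Third, when the graphs differ by a constant multiple of this error, a refitting step recovers all of them exactly.

The proofs rest on an estimating function that involves the base measure only through one scalar. At the true parameter it is centered given all other nodes. Products of such functions over distant nodes therefore have mean zero, even under strong long-range dependence. We use these identities in place of concentration assumptions on the classes.

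### 1.1 Related Works

Anandkumar et al. (2012) learn mixtures of discrete graphical models by rank tests and spectral decompositions. They require an alphabet larger than $K$, lower bounds on certain singular values and, to separate the components, a node that is isolated in every class. Their cost is exponential in the separator size of the union graph, which can be proportional to $K$.

Mazaheri et al. (2026) identify a directed graph shared by $K$ discrete classes. For bounded degree, their first phase uses $d^{O(\log K)}$ rank tests and confines false edges to $O(\log K)$ vertices. This is the closest precedent for our error bound. It concerns generic parameters and the exact observed distribution, whereas our bound is uniform, holds in finite samples and allows different graphs. Sood and Shah (2026) study mixtures with shared interactions and class-specific biases, and Lee and Gu (2026) study latent classes with a shared block structure. For continuous confounders, see Chandrasekaran et al. (2012), Taeb et al. (2020) and Wang and Shah (2025). Gaussian mixtures can be learned without separation (Bakshi et al., 2022), from a number of samples polynomial in $d$ for fixed $K$.

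Several of our tools are borrowed. Dividing out the interaction term underlies interaction screening (Vuffray et al., 2016; Shah et al., 2021) and estimation in odds ratio models (Chen, 2007; Tchetgen Tchetgen et al., 2010). Our semidefinite program follows the sum-of-squares approach of Hopkins and Li (2018) and Kothari et al. (2018). These papers and Diakonikolas et al. (2018, 2022) obtain tradeoffs of the form $K^{O(1/t)}$ for estimating means. They assume dimension-free moment bounds on linear projections, which fail for Ising models at low temperature. Our pruning step adapts the list reduction of Diakonikolas et al. (2018). Hiding parities in a mixture of products is a known source of hardness (Chen and Moitra, 2019).

### 1.2 Notation

Write $[d]=\{1,\dots,d\}$, and let $x_{\setminus j}$ be $x$ without its $j$-th coordinate. We identify a graph with its edge set and measure distance by the size $|G\triangle G'|$ of the symmetric difference. The neighbors of $j$ in $G_v$ form the set $N_v(j)$, and $N_v[j]=N_v(j)\cup\{j\}$. A *matching* is any set of disjoint pairs of nodes. The vector $\beta_j^v\in\mathbb R^d$ has entries $\beta^v_{jk}=\beta^v_{kj}$, with $\beta^v_{jj}=0$. The letter $C$ denotes constants that depend only on $s,\lambda,\beta_{\min},\nu,\rho$ from Assumptions 4.1–4.3. Its value may change between occurrences.

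### 1.3 Paper Organization

We define the model and the loss in §2, describe the estimator in §3 and state the results in §4. Open questions are in §5. All proofs are in the appendices.

## 2 Mixtures of Semiparametric Graphical Models

**Definition 2.1.** Let $d,K\ge2$. A *$K$-class semiparametric graphical model* is a distribution $\sum_{v=1}^Kw_vP_v$, where the weights $w_v\ge0$ sum to one and each $P_v$ has the form (1.1). Each $\mu_j^v$ is a probability measure on $\mathbb R$, and each normalizing constant is finite.

The pairs $(U_i,X_i)$, $i\in[n]$, are i.i.d. copies of $(U,X)$, and only the $X_i$ are observed. An estimator returns a nonempty set $\widehat{\mathcal G}$ of graphs. Its loss is

$$\mathcal L(\widehat{\mathcal G})=\max\Big\{\max_{v:\,w_v\ge1/K}\ \min_{G\in\widehat{\mathcal G}}|G\triangle G_v|,\ \ \max_{G\in\widehat{\mathcal G}}\ \min_{v:\,w_v>0}|G\triangle G_v|\Big\}.\tag{2.1}$$

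A small loss means that no heavy class is missed and that no returned graph is spurious. Since weights may be zero, $K$ is only an upper bound on the number of classes. Lighter classes are covered by increasing $K$.

### 2.1 Examples

**Hidden batch effects.** All classes share $\beta$, while the base measures vary freely. A node may be continuous in one batch and discrete in another. Every graph in $\widehat{\mathcal G}$ is then within $\mathcal L(\widehat{\mathcal G})$ edges of the common graph.

**Class-specific networks.** The classes are Gaussian, Ising, Poisson, exponential or mixed graphical models with unrelated graphs. The estimator is not told which types occur.

**An edge created by mixing.** Let $z$ be a uniform sign. Given $z$, let $X_1,X_2$ be independent signs with mean $z/2$. Their marginal law is

$$\tfrac14\big(1+\tfrac14x_1x_2\big)\ \propto\ \exp\{\operatorname{artanh}(1/4)\,x_1x_2\}.\tag{2.2}$$

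Two classes without an edge thus have the same law as one class with an edge. Unlike in the homogeneous model, no test of a prespecified edge can be uniformly consistent.

## 3 Graph Estimation

The procedure has tuning parameters $t,M,\gamma,\delta,L,\tau$, specified in §4. It first assigns a rough graph to each observation and then combines these graphs.

### 3.1 An Estimating Function with a Scalar Nuisance

Fix a window $[-M,M]$ with $M\ge1$. A *label* for node $j$ is a pair $\theta=(b,c)$, where $|c|\le M$ and $b\in\mathbb R^d$ satisfies

$$b_j=0,\qquad \|b\|_0\le s,\qquad \|b\|_1\le\lambda,\qquad |b_k|\ge\beta_{\min}\ \text{ whenever }b_k\ne0.$$

A *probe* for this label is a pair $q=(S,l)$ with $\operatorname{supp}(b)\subset S\subset[d]\setminus\{j\}$, $|S|\le2s$ and $l\in S\cup\{0\}$. With $x_0=1$ and $\Lambda=2M^2e^{\lambda M^2}$, define

$$Z_j(\theta,q;x)=\Lambda^{-1}x_l\,(x_j-c)\exp(-x_j\,b^Tx)\,\mathbf 1\{\|x_{S\cup\{j\}}\|_\infty\le M\},\tag{3.1}$$

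$$O_j(\theta;x)=\mathbf 1\{\|x_{\operatorname{supp}(b)\cup\{j\}}\|_\infty>M\}.$$

Note that $|Z_j|\le1$. Let $c_j^v$ be the mean of $\mu_j^v$ conditioned on the window. At the label $(\beta_j^v,c_j^v)$, the exponential in (3.1) cancels the one in the conditional law of $X_j$. Hence, for every probe,

$$\mathbb E_v\big[Z_j((\beta_j^v,c_j^v),q;X)\mid X_{\setminus j}\big]=0.\tag{3.2}$$

Because the nuisance is a scalar, the labels can be enumerated. Let $\Theta_j(M,\zeta)$ be a grid of labels such that every label $(b,c)$ has a grid point $(b',c')$ with the same support and

$$M^2\|b-b'\|_1+|c-c'|\le\zeta.$$

At most $(CdM^2/\zeta)^{s+1}$ points are needed. Differentiating (3.1) shows that moving to the grid point changes $Z_j$ by at most $\zeta$.

### 3.2 A Semidefinite Program for Individual Graphs

Let $\Theta_j=\Theta_j(M,\gamma/4)$ and $\Theta_T=\prod_{j\in T}\Theta_j$. An element $\boldsymbol\theta\in\Theta_{[d]}$ gives each node $j$ a label $\theta_j$, whose coefficient on node $k$ we denote by $b_{jk}$.

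A function of $\boldsymbol\theta$ is *$m$-local* if it depends on at most $m$ labels. Let $\mathcal P_m$ be the span of these functions. A linear functional $\pi$ on $\mathcal P_{2t}$ is *positive* if

- $\pi(f)\ge0$ for every nonnegative $2t$-local $f$, and
- $\pi(f^2)\ge0$ for every $f\in\mathcal P_t$.

We seek functionals $\pi_1,\dots,\pi_n,\Pi$ satisfying three conditions.

**(S.1)** For every $i$, both $\pi_i$ and $\Pi-\pi_i$ are positive and $\pi_i(1)=1$. Also $\Pi(1)\le2K$.

**(S.2)** For every $(j_1,\dots,j_{2t})\in[d]^{2t}$, with $T=\{j_1,\dots,j_{2t}\}$,

$$\sum_{\vartheta\in\Theta_T}\ \max_{q_1,\dots,q_{2t}}\Big|\frac1n\sum_{i=1}^n\pi_i\big(\mathbf 1\{\boldsymbol\theta_T=\vartheta\}\big)\prod_{p=1}^{2t}Z_{j_p}(\vartheta_{j_p},q_p;X_i)\Big|\le\gamma.$$

The maximum is over *admissible* choices of probes $q_p=(S_p,l_p)$. These are the choices for which some position $p$ satisfies $j_p\notin S_{p'}\cup\{j_{p'}\}$ for all $p'\ne p$. An empty maximum is zero.

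**(S.3)** For every $T\subset[d]$ with $|T|\le2t$,

$$\frac1n\sum_{i=1}^n\pi_i\Big(\prod_{j\in T}O_j(\theta_j;X_i)\Big)\le\delta^{|T|}+\gamma.$$

This is a semidefinite feasibility problem. In the intended solution, $\pi_i$ evaluates a function at the labels of class $U_i$, and $\Pi$ sums these evaluations over classes. The bound on $\Pi(1)$ prevents the program from fitting a separate model to each observation.

### 3.3 Majority Voting and Pruning

Suppose that $B$ is a matching contained in $G\triangle G'$. We say that observation $i$ *prefers $G$ on $B$* if the graph $H_i$ defined below agrees with $G$ on more than half of the pairs in $B$. Put $\Delta=640s^2L$.

**Algorithm 1** (Graph estimation in a mixture).

1. Find a solution of (S.1)–(S.3).
2. For each $i$, let $H_i$ contain $\{j,k\}$ when both $\pi_i(\mathbf 1\{b_{jk}\ne0\})$ and $\pi_i(\mathbf 1\{b_{kj}\ne0\})$ exceed $1/2$.
3. Draw $m=\lceil4\log d/\log(4K^{1/t})\rceil$ indices uniformly from $[n]$ with replacement. Form a *candidate* from the edges that lie in more than half of the drawn graphs $H_i$. Repeat this independently $\lceil4K^2d^{8t}\log(2Kd)\rceil$ times.
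4. For each unordered pair of candidates with $|G\triangle G'|>\Delta$, choose a matching $B(G,G')\subset G\triangle G'$ of size $40sL$.
5. Accept a candidate $G$ if some $\omega\in[0,1]^n$ satisfies $\sum_i\omega_i\ge n/(2K)$ and, for every candidate $G'$ with $|G\triangle G'|>\Delta$,
$$\sum_i\omega_i\,\mathbf 1\{i\text{ does not prefer }G\text{ on }B(G,G')\}\le\tau n.$$
6. Return a maximal set $\widehat{\mathcal G}$ of accepted candidates whose pairwise distances exceed $4\Delta$.

Step 5 is a linear program. If step 1 fails or no candidate is accepted, return the empty graph.

Step 4 is always possible. Since $\sum_k\pi_i(\mathbf 1\{b_{jk}\neq0\})\le s$, each $H_i$ has degree at most $2s$ and each candidate has degree at most $4s$. Greedy selection therefore finds a matching of size at least $|G\triangle G'|/(16s)$ in $G\triangle G'$.

**Refitting.** For exact recovery we add one step, with constants $M_0,\zeta_0$ given in §4. For each pair of returned graphs, fix a matching of size $8\Delta$ in their symmetric difference. Assign an observation to a graph if it prefers that graph in all of that graph's comparisons. In each resulting cluster $\mathcal C$, estimate the neighborhood of $j$ by the support of a minimizer of

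$$\max_q\Big|\frac1{|\mathcal C|}\sum_{i\in\mathcal C}Z_j(\theta,q;X_i)\Big|\quad\text{over }\theta\in\Theta_j(M_0,\zeta_0),\tag{3.3}$$

where $Z_j$ now uses the window $M_0$.

## 4 Theoretical Properties

### 4.1 Theoretical Results for Graph Recovery

Each assumption concerns one class at a time and is imposed on every class. The bounds in them are known to the estimator.

**Assumption 4.1.** The graph $G_v$ has degree at most $s$, and $\|\beta_j^v\|_1\le\lambda$ for all $j$. Every edge satisfies $|\beta^v_{jk}|\ge\beta_{\min}$. We take $s,\lambda\ge1$ and $0<\beta_{\min}\le1$.

**Assumption 4.2.** For some $\nu\in(0,1]$ and all $j$,

$$\frac12\iint_{[-1,1]^2}(x-x')^2\,\mu_j^v(dx)\,\mu_j^v(dx')\ge\nu.$$

This excludes nearly constant nodes, whose edges cannot be detected. It requires neither a density nor smoothness.

**Assumption 4.3.** There is a nonincreasing function $\rho:[1,\infty)\to[0,1]$ tending to zero such that

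$$P_v\big(|X_j|>M\text{ for all }j\in T\big)\le\rho(M)^{|T|}\qquad\text{for all }T\subset[d],\ M\ge1.$$

We call the nodes *sub-Gaussian* if $\rho(M)\le\kappa e^{-M^2/\kappa}$ for some constant $\kappa$.

Assumption 4.3 holds for bounded nodes, whatever their dependence. It also holds in sub-Gaussian form for Gaussian classes with bounded means and covariance $\Sigma\preceq\sigma^2I$, because $\mathbb E\exp\{\|X_T-\mathbb EX_T\|_2^2/(4\sigma^2)\}\le2^{|T|/2}$. In Poisson and exponential graphical models, the nodes are nonnegative and the interactions are nonpositive. Each conditional law is then stochastically dominated by its base measure, so any common tail bound for the base measures serves as $\rho$.

We now fix the tuning parameters. Put

$$A(M)=\frac{8\lambda M^3e^{10\lambda M^2}}{\nu^2\beta_{\min}^2}.$$

Let $M_0$ be the least positive integer with $6(s+1)\rho(M_0)\le1$, and set

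$$\zeta_0=\frac1{16A(M_0)},\qquad\epsilon_0=\frac{\zeta_0}2,\qquad\epsilon=\epsilon_0K^{-2/t},\qquad\delta=\frac\epsilon{24},\qquad\tau=(4\epsilon)^{2t}.$$

Let $M$ be the least positive integer with $\rho(M)\le\{\delta/(s+1)\}^{s+1}$, and set

$$\eta=\frac{\epsilon}{96A(M)K^{1/(2t)}},\qquad\gamma=\eta^{2t},\qquad L=\Big\lceil\frac{8(3s+1)t}{\eta^2}\Big\rceil.$$

**Theorem 4.4** (Recovery without separation). Let Assumptions 4.1–4.3 hold. Suppose that either $t=\lceil\log_2K\rceil$, or the nodes are sub-Gaussian and $1\le t\le\lceil\log_2K\rceil$. If $n\ge K^C\log d$, then with probability at least $1-d^{-1}$, Algorithm 1 returns at most $K$ graphs and

$$\mathcal L(\widehat{\mathcal G})\le5\Delta\le tK^{C/t}.$$

Its running time is $n^C(dK)^{Ct}$. In particular, $t=\lceil\log_2K\rceil$ gives $\mathcal L(\widehat{\mathcal G})\le C\log K$.

Each graph may have order $d$ edges, yet the number of errors does not depend on $d$.

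**Theorem 4.5** (Exact recovery). In the setting of Theorem 4.4, suppose that every nonzero weight is at least $1/K$. Suppose also that the graphs of any two classes with nonzero weight differ in more than $132s\Delta$ edges. Then, with probability at least $1-d^{-1}$, refitting returns exactly the set $\{G_v:w_v>0\}$, within the same running time bound.

Thus a difference of $C\log K$ edges suffices for exact recovery in quasi-polynomial time. For sub-Gaussian nodes and fixed $a>0$, a difference of a large constant times $K^a$ suffices in polynomial time.

### 4.2 Lower Bounds

Both lower bounds use $\{-1,1\}$-valued nodes and classes that share one graph. They satisfy Assumptions 4.1–4.3 with $s=\lambda=1$, $\beta_{\min}=1/4$, $\nu=3/4$ and $\rho=0$.

**Theorem 4.6** (Statistical limit). Let $d\ge2\lfloor\log_2K\rfloor$. For every $n$ and every estimator, there is such a mixture under which $\mathcal L\ge\frac12\lfloor\log_2K\rfloor$ with probability at least $1/2$.

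A statistical query algorithm (Kearns, 1998) adaptively chooses functions $f$ with $|f|\le1$. For each one it receives a number within a given tolerance of $\mathbb Ef(X)$.

**Theorem 4.7** (Computational limit). Let $N=\lfloor d/2\rfloor\ge36$, and let $t$ be an integer with $1\le t\le\log_2K$. Consider an algorithm that makes at most $N^{t/8}/4$ queries of tolerance $N^{-t/8}$. There are such a mixture and valid answers for which, with probability at least $1/2$,

$$\mathcal L\ge\tfrac14\min\{K^{1/t},N^{1/4}\}.$$

**Remark 4.8.** Theorems 4.4 and 4.6 determine the order of the minimax loss among all estimators. Theorem 4.7 applies only to statistical query algorithms, and we do not claim that Algorithm 1 is one. For unrestricted algorithms it is evidence of optimality, not a proof.

## 5 Conclusion

Hidden heterogeneity with $K$ classes costs order $\log K$ edges, even when it changes the node types and the whole graph. The remaining edges can be found from a sample logarithmic in the dimension. Our exponents are not optimized, and the semidefinite program is too large for routine use. The optimal power of $K$ in the sample size remains open, as does a running time whose exponent is independent of the degree.

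## A Proof of the Main Results

Write $I_v=\{i:U_i=v\}$ and $n_v=|I_v|$. For a matching $B$ and $i\in I_v$, let

$$e_i(B)=|B\cap(H_i\triangle G_v)|/|B|.$$

Let $\theta_j^v\in\Theta_j$ be a grid point that approximates $(\beta_j^v,c_j^v)$ as in §3.1.

### A.1 Proof of Theorem 4.4

We first record the sizes of the tuning parameters. Since $t\le2\log_2K$, we have $K^{1/t}\ge\sqrt2$. If $t=\lceil\log_2K\rceil$, then $\delta$ is bounded below and $M$ is bounded. In both cases of the theorem, therefore, $M^2\le Ct^{-1}\log K$. Together with $\epsilon_0\le1/32$, this gives

$$\eta^{-1}\le K^{C/t},\quad\gamma^{-1}\le K^C,\quad5\Delta\le tK^{C/t},\quad|\Theta_j|\le(dK)^C,\quad\tau\le\frac{\epsilon_0}{2K^4}.\tag{A.1}$$

The proof uses two lemmas. The first says that any label with a wrong edge is exposed by a combination of probes.

**Lemma A.1.** Fix a window $M\ge1$, a class $v$, a node $j$ and a label $\theta=(b,c)$. Put $S=\operatorname{supp}(b)\cup N_v(j)$. There is a function

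$$\psi^v_j(\theta;x)=\sum_{l\in S\cup\{0\}}\alpha_lZ_j(\theta,(S,l);x),\qquad\sum_l|\alpha_l|\le1,$$

with coefficients independent of $x$, that has the following property. For each $k\ne j$ there is a function $\chi^v_{jk}(\theta;x)$ such that:

(i) $|\chi^v_{jk}|\le2$, and it depends only on the coordinates in $\operatorname{supp}(b)\cup N_v[j]\cup N_v[k]$.

(ii) $\mathbb E_v[\chi^v_{jk}(\theta;X)\mid X_{\setminus\{j,k\}}]=0$.

(iii) Let $W^v_{jk}(\theta)$ indicate that exactly one of $b_k$ and $\beta^v_{jk}$ is zero. Then, $P_v$-almost surely,

$$W^v_{jk}(\theta)\le A(M)\{\psi_j^v(\theta;X)-\chi^v_{jk}(\theta;X)\}+O_j(\theta;X)+O_j(\theta_j^v;X)+O_k(\theta_k^v;X).\tag{A.2}$$

*Proof.* See §B.1. □

The second lemma is the main step. It controls the individual graphs on all matchings at once.

**Lemma A.2.** If $n\ge K^C\log d$, the following statements hold with probability at least $1-(4d)^{-1}$. Every class with $w_v\ge1/K$ has $n_v\ge n/(2K)$. A solution of (S.1)–(S.3) exists and can be found in time $n^C(dK)^{Ct}$. For every solution, every class $v$ and every matching $B$ of size $L$,

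$$\frac1n\sum_{i\in I_v}e_i(B)^{2t}\le\epsilon^{2t}.\tag{A.3}$$

*Proof.* See §B.2. □

We work on this event. By convexity, (A.3) extends to every matching whose size is a multiple of $L$. For all such matchings, including those chosen from the data, Markov's inequality gives

$$\#\{i\in I_v:e_i(B)\ge1/4\}\le\tau n.\tag{A.4}$$

**Step (i): The candidates contain good graphs.** Call a class *visible* if $n_v\ge n/(2K^2)$. Call a candidate *good for $v$* if it is within $10sL$ edges of $G_v$.

Fix a visible class and put $p_0=K^{-1/t}/16$. Call a pair of nodes *bad* if it belongs to $H_i\triangle G_v$ for more than a fraction $p_0$ of $i\in I_v$. For any matching of size $L$, Jensen's inequality and (A.3) give

$$\frac1{n_v}\sum_{i\in I_v}e_i(B)\le(2K^2)^{1/(2t)}\epsilon\le\sqrt2\,\epsilon_0K^{-1/t}<p_0.$$

So the bad pairs contain no matching of size $L$. The endpoints of a maximal matching of bad pairs then form a set of at most $2L$ nodes that meets every bad pair.

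Condition on all $m$ indices of one trial falling in $I_v$. A pair that is not bad is decided incorrectly with probability at most

$$2^mp_0^{m/2}=(4K^{1/t})^{-m/2}\le d^{-2}.$$

With probability at least $1/2$, all errors therefore meet the above set of nodes. Each node meets at most $4s+s$ errors, so the candidate is good for $v$.

Since $2K^2\le(4K^{1/t})^{2t}$, the conditioning event has probability at least $(2K^2)^{-m}\ge(2K^2d^{8t})^{-1}$. By the number of trials in step 3, every visible class has a good candidate with probability at least $1-(2d)^{-1}$. Assume this from now on.

**Step (ii): Heavy classes are represented.** Let $G$ be good for $v$, and let $G'$ be a candidate with $|G\triangle G'|>\Delta$. The graph $G$ agrees with $G_v$ on at least three quarters of $B=B(G,G')$. Hence any $i\in I_v$ that does not prefer $G$ has $e_i(B)\ge1/4$. By (A.4),

$$\#\{i\in I_v:i\text{ does not prefer }G\text{ on }B(G,G')\}\le\tau n.\tag{A.5}$$

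If $w_v\ge1/K$, the weights $\omega=\mathbf 1_{I_v}$ show that $G$ is accepted.

**Step (iii): No accepted graph is spurious.** Let $G$ be accepted with weights $\omega$. Some class $u$ has $\sum_{i\in I_u}\omega_i\ge n/(2K^2)$. This class is visible, so it has a good candidate $G'$.

Suppose $|G\triangle G'|>\Delta$. No observation prefers both graphs on $B(G,G')$. Acceptance of $G$, together with (A.5) for $G'$ and $u$, then gives $1/(2K^2)\le2\tau$. This contradicts (A.1). Therefore

$$|G\triangle G_u|\le\Delta+10sL\le2\Delta.\tag{A.6}$$

Two returned graphs cannot satisfy (A.6) with the same $u$, so at most $K$ graphs are returned. By maximality and step (ii), each class with $w_v\geq 1/K$ is within $4\Delta+10sL\le5\Delta$ of a returned graph. Steps 2–6 take time $n^C(dK)^{Ct}$. The total failure probability is at most $3/(4d)$. □

### A.2 Proof of Theorem 4.5

Work on the events of §A.1. Each class of positive weight has a returned graph within $5\Delta$, and that graph is within $2\Delta$ of some class. Separation forces these two classes to coincide. The returned graphs can therefore be indexed by the classes of positive weight, with $|\widehat G_v\triangle G_v|\le2\Delta$.

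Their pairwise distances exceed $128s\Delta$, so the matchings of size $8\Delta$ exist. This size is a multiple of $L$, and $\widehat G_v$ agrees with $G_v$ on at least three quarters of each matching. By (A.4), at most $K^2\tau n$ observations are unassigned or wrongly assigned. By (A.1), the cluster $\mathcal C_v$ thus satisfies $|\mathcal C_v\triangle I_v|\le\epsilon_0n_v$. Averages over $\mathcal C_v$ and $I_v$ of a function bounded by one consequently differ by at most $2\epsilon_0=\zeta_0$.

There are at most $d^C$ functions $Z_j(\theta,q;\cdot)$ in (3.3). Apply Hoeffding's inequality conditionally on $U_1,\dots,U_n$. Outside an event of probability $(4d)^{-1}$, all their averages over all classes with $n_v\ge n/(2K)$ are within $\zeta_0$ of the class means. All cluster averages are then within $2\zeta_0$ of the class means.

By (3.2), the grid point near the true label has objective at most $3\zeta_0$ in (3.3). Now let $\theta$ have the wrong support, and choose $k$ with $W_{jk}^v(\theta)=1$. Taking expectations in (A.2) with window $M_0$ gives

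$$1\le A(M_0)\,\mathbb E_v\psi_j^v(\theta;X)+3(s+1)\rho(M_0).$$

Thus $\mathbb E_v\psi_j^v\ge8\zeta_0$, and some probe has $|\mathbb E_vZ_j|\ge8\zeta_0$. The objective at $\theta$ is at least $6\zeta_0$. Every minimizer therefore has support $N_v(j)$. □

### A.3 Proof of Theorem 4.6

Let $\ell=\lfloor\log_2K\rfloor$. Put independent copies of (2.2) on $\ell$ disjoint pairs, and independent uniform signs on the other nodes. This law is a single class with $\ell$ edges. It is also a mixture of $2^\ell\le K$ equally likely classes with the empty graph.

Any graph is at distance at least $\ell/2$ from one of these two graphs. The estimator has the same distribution under both representations, so its loss is at least $\ell/2$ with probability at least $1/2$ under one of them. □

### A.4 Proof of Theorem 4.7

Let $Q_0$ consist of independent copies of (2.2) on the edges of a matching $G_0$ of size $N$. If $d$ is odd, the remaining node is an independent uniform sign.

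Let $\ell\ge2$ be the largest power of two not exceeding $\min\{K^{1/t},N^{1/4}\}$. Draw a uniform polynomial $g$ of degree less than $t$ over the field $\mathbb F_\ell$. Put $z_a=(-1)^{\operatorname{Tr}g(a)}$ for $a\in\mathbb F_\ell$, where $\operatorname{Tr}$ is the trace onto $\mathbb F_2$. By polynomial interpolation, any $t$ or fewer of these signs are independent and uniform. This is the standard construction of a $t$-wise independent family.

For an injection $\iota:\mathbb F_\ell\to G_0$, define a mixture $Q_\iota$ whose class variable is $g$. Given $g$, the endpoints of $\iota(a)$ are independent with mean $z_a/2$. All other pairs keep the law (2.2), and different pairs are independent. There are $\ell^t\le K$ equally likely classes, each with graph $G_\iota=G_0\setminus\iota(\mathbb F_\ell)$.

On an edge $e=\{j,k\}$, the density of the law given $z$ relative to (2.2) is $1+z\phi_e$, where

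$$\phi_e(x)=\frac{(x_j+x_k)/2}{1+x_jx_k/4}.$$

Under $Q_0$, the $\phi_e$ are independent, centered and bounded by one. Their products $\phi_S=\prod_{e\in S}\phi_e$ are thus orthogonal, and

$$\frac{dQ_\iota}{dQ_0}=1+\sum_{T\subset\mathbb F_\ell,\ |T|>t}\mathbb E\Big[\prod_{a\in T}z_a\Big]\phi_{\iota(T)}.$$

For $|f|\le1$, Bessel's inequality gives $\sum_S(\mathbb E_{Q_0}f\phi_S)^2\le1$. For uniformly random $\iota$, the Cauchy–Schwarz inequality then yields

$$\mathbb E_\iota\big|\mathbb E_{Q_\iota}f-\mathbb E_{Q_0}f\big|\le\sum_{t<k\le\ell}\binom\ell k\binom Nk^{-1/2}\le\sum_{k>t}\Big(\frac{\ell^2}N\Big)^{k/2}\le N^{-t/4}.$$

Let the oracle answer $\mathbb E_{Q_0}f$ whenever this is valid. Fix the algorithm's randomness and consider its run on these answers. By Markov's inequality and a union bound, all of them are valid for $Q_\iota$ with probability at least $3/4$.

Take a graph $G$ returned by this run. It does not depend on $\iota$. If $|G\triangle G_\iota|<\ell/2$, then $G_0\setminus G$ has at most $3\ell/2$ edges and intersects $\iota(\mathbb F_\ell)$. This has probability at most $3\ell^2/(2N)\le1/4$.

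The loss is therefore at least $\ell/2$ with probability at least $1/2$ over $\iota$ and the algorithm's randomness. The same holds for some fixed $\iota$. □

## B Proof of the Auxiliary Results

### B.1 Proof of Lemma A.1

We drop the index $v$. Let $\bar\mu_j$ be $\mu_j$ conditioned on $[-M,M]$. Its variance is at least $\nu$ by Assumption 4.2. We will use the following fact twice: if $dQ/dP\ge a$, then $\operatorname{Var}_Q\ge a\operatorname{Var}_P$. It holds because a variance is a minimum of mean squared deviations.

For $y\in J=[-2\lambda M,2\lambda M]$, let $F(y)$ be the mean of the law proportional to $e^{y\xi}\bar\mu_j(d\xi)$. The derivative $F'(y)$ is the variance of this law, so $F'\ge\nu e^{-4\lambda M^2}$ on $J$.

Choose $h\in J$ minimizing $|F(h)-c|$. Either $F(h)=c$, or $c$ lies outside $F(J)$ and $h$ is the corresponding endpoint. In both cases $(y-h)\{F(h)-c\}\ge0$ on $J$. Hence

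$$(y-h)\{F(y)-c\}\ge\nu e^{-4\lambda M^2}(y-h)^2,\qquad y\in J.\tag{B.1}$$

Put $y(x)=(\beta_j-b)^Tx$ and define

$$\psi_j(\theta;x)=\frac{y(x)-h}{4\lambda M}\,Z_j(\theta,(S,0);x).$$

This has the required form, because $\|\beta_j-b\|_1+|h|\le4\lambda M$.

If $\|x_S\|_\infty\le M$, then $y(x)\in J$ and

$$\mathbb E\big[(X_j-c)e^{-X_jb^TX}\mid X_{\setminus j}=x_{\setminus j},\,|X_j|\le M\big]=\frac{\int e^{y(x)\xi}\bar\mu_j(d\xi)}{\int e^{\xi\beta_j^Tx}\bar\mu_j(d\xi)}\{F(y(x))-c\}.$$

The ratio is at least $e^{-3\lambda M^2}$. Combining this with (B.1),

$$\mathbb E\big[\psi_j\mid X_{\setminus j},\mathbf 1\{|X_j|\le M\}\big]\ge\frac{\nu e^{-7\lambda M^2}}{4\lambda M\Lambda}\{y(X)-h\}^2\,\mathbf 1\{\|X_{S\cup\{j\}}\|_\infty\le M\}.\tag{B.2}$$

Let $\mathcal F$ be generated by $X_{\setminus\{j,k\}}$ and the event $\{|X_j|\le M,|X_k|\le M\}$. Set $\bar\psi=\mathbb E[\psi_j\mid\mathcal F]$ and $\chi_{jk}=\psi_j-\bar\psi$. Property (ii) follows from the tower rule. Property (i) holds because the conditional law of $(X_j,X_k)$ depends only on the neighbors of $j$ and $k$.

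For (iii), note that $\mathcal F$ is contained in the $\sigma$-field in (B.2), so $\bar\psi\ge0$. It remains to treat the case where $W_{jk}(\theta)=1$ and the three $O$ terms vanish. The latter event belongs to $\mathcal F$.

Here $|\beta_{jk}-b_k|\ge\beta_{\min}$. Given $X_{\setminus k}$ and $|X_k|\le M$, the density of $X_k$ with respect to $\bar\mu_k$ is at least $e^{-2\lambda M^2}$. The function $y(x)-h$ is affine in $x_k$ with slope $\beta_{jk}-b_k$. Thus

$$\mathbb E\big[\{y(X)-h\}^2\mid\mathcal F\big]\ge\beta_{\min}^2\,\nu e^{-2\lambda M^2}.$$

With (B.2), this gives $\bar\psi\ge1/A(M)$ and proves (A.2). □

### B.2 Proof of Lemma A.2

**Step (i): Concentration.** Consider the functions $\mathbf 1\{U=v\}f(X)$, where $f$ is one of the following:

- the constant $1$;
- a product of $2t$ functions $Z_j(\theta_j^v,q;\cdot)$;
- a product of at most $2t$ functions $O_j(\theta_j^v;\cdot)$;
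- a product of $2t$ functions $\chi^v_{jk}(\theta;\cdot)/2$ with $\theta\in\Theta_j$.

This is a fixed family of at most $(dK)^{Ct}$ functions bounded by one. By (A.1) and Hoeffding's inequality, if $n\ge K^C\log d$, all their sample means are within $\gamma/(4K)$ of their expectations with probability at least $1-(4d)^{-1}$. The rest of the proof takes place on this event. The choice $f=1$ gives the claim about $n_v$.

**Step (ii): Feasibility.** Let $\pi_i^*$ be evaluation at $\boldsymbol\theta^{U_i}=(\theta_j^{U_i})_{j\in[d]}$, and let $\Pi^*$ be the sum of the evaluations at $\boldsymbol\theta^1,\dots,\boldsymbol\theta^K$. These satisfy (S.1).

In an admissible product, there is a position $p$ such that no other factor depends on $X_{j_p}$. By (3.2) and the grid accuracy, the product at the labels $\boldsymbol\theta^v$ has $P_v$-mean at most $\gamma/4$ in absolute value. The left side of (S.2) is therefore at most

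$$\sum_v\Big(\frac{w_v\gamma}4+\frac\gamma{4K}\Big)=\frac\gamma2.$$

Suppose next that $\prod_{j\in T}O_j(\theta_j^v;X)=1$. For each $j\in T$, choose a node of $N_v[j]$ outside the window. There are at most $(s+1)^{|T|}$ possible choices, and each involves at least $|T|/(s+1)$ distinct nodes. Assumption 4.3 bounds the probability of this event by

$$\{(s+1)\rho(M)^{1/(s+1)}\}^{|T|}\le\delta^{|T|}.$$

So (S.3) holds with $\gamma/4$ in place of $\gamma$.

For computation, let $\pi^0$ be expectation under the uniform law on $\Theta_{[d]}$. The functionals

$$(1-\gamma/4)\pi_i^*+(\gamma/4)\pi^0,\qquad\Pi^*+\pi^0/2$$

satisfy all inequalities strictly. Represent functionals in the basis of products of label indicators, omitting one label per node. This basis has size at most $(dK)^{Ct}$. The moment matrix of $\pi^0$ on $\mathcal P_t$ is positive definite, with rational entries of polynomial bit length.

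Within the affine space $\pi_1(1)=\dots=\pi_n(1)=1$, the feasible set therefore contains a ball of radius $\exp\{-n^C(dK)^{Ct}\}$. All its coordinates lie in $[0,2K]$. The ellipsoid method (Grötschel et al., 1988) finds a feasible point in the stated time. The slack in (S.2) and (S.3) absorbs rounding of their coefficients.

**Step (iii): Counting dependent tuples.** Fix any solution and any class $v$. Fix a matching of size $L$ and orient it as $(j_a,k_a)$, $a\in[L]$. Put $r=3s+1$.

Given the label $(b,c)$ of $j_a$, consider the indices $a'$ for which $\{j_{a'},k_{a'}\}$ meets

$$\operatorname{supp}(b)\cup N_v[j_a]\cup N_v[k_a].$$

There are at most $r$ of them, including $a$. Enlarge this set by a fixed rule to a set $R_a\subset[L]$ of size exactly $r$. It depends only on $\theta_{j_a}$.

For $\mathbf a\in[L]^{2t}$, call position $p$ *isolated* if $a_p\notin R_{a_{p'}}$ for all $p'\ne p$. Let $D_{\mathbf a}(\boldsymbol\theta)$ indicate that no position is isolated. We claim that every positive functional $\pi$ satisfies

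$$L^{-2t}\sum_{\mathbf a}\pi(D_{\mathbf a})\le\gamma\,\pi(1).\tag{B.3}$$

If $D_{\mathbf a}=1$, each position $p$ has a parent $f(p)\ne p$ with $a_p\in R_{a_{f(p)}}$. Each component of this parent map has one cycle and at least two positions. Deleting one arc from each cycle leaves a rooted forest on $[2t]$ with at most $t$ roots.

For such a forest $\mathsf F$, let $J_{\mathsf F,\mathbf a}$ be the product of $\mathbf 1\{a_p\in R_{a_{f(p)}}\}$ over its non-roots. Then $\sum_{\mathsf F}J_{\mathsf F,\mathbf a}-D_{\mathbf a}$ is nonnegative and $2t$-local, so $\pi$ is nonnegative on it.

If $\mathsf F$ has $\ell$ roots, then $\sum_{\mathbf a}J_{\mathsf F,\mathbf a}=L^\ell r^{2t-\ell}$ identically in $\boldsymbol\theta$. There are at most $\binom{2t}{\ell}(2t)^{2t-\ell}$ forests with $\ell$ roots. Since $L\ge2tr$,

$$\sum_{\mathbf a}\pi(D_{\mathbf a})\le\pi(1)\sum_{\ell\le t}\binom{2t}\ell L^\ell(2tr)^{2t-\ell}\le\pi(1)(8rtL)^t.$$

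The definition of $L$ gives $(8rt/L)^t\le\gamma$, which proves (B.3).

**Step (iv): Three moment bounds.** Define elements of $\mathcal P_1$ by

$$\Psi_i=\frac1L\sum_a\psi^v_{j_a}(\theta_{j_a};X_i),\qquad\Xi_i=\frac1L\sum_a\chi^v_{j_ak_a}(\theta_{j_a};X_i),\qquad\Omega_i=\frac1L\sum_aO_{j_a}(\theta_{j_a};X_i).$$

Expand $\Psi_i^{2t}$ over tuples $\mathbf a$, and expand each product over the labels of its nodes. Labels with $D_{\mathbf a}=1$ contribute at most $\pi_i(D_{\mathbf a})$. For labels with $D_{\mathbf a}=0$, Lemma A.1 writes the product as a combination of admissible products, with absolute coefficients summing to at most one. After averaging over $i\in[n]$, these labels contribute at most $\gamma$ in total, by (S.2). Since $\Psi_i^{2t}$ is a square, (B.3) gives

$$\frac1n\sum_{i\in I_v}\pi_i(\Psi_i^{2t})\le\frac1n\sum_{i=1}^n\pi_i(\Psi_i^{2t})\le2\gamma.\tag{B.4}$$

Now consider $\Xi_i$. If position $p$ is isolated, no other factor of the corresponding product depends on the coordinates $j_{a_p}$ and $k_{a_p}$. By Lemma A.1(ii), the product has $P_v$-mean zero. Step (i) therefore gives the following inequality between functions of the labels of $j_{a_1},\dots,j_{a_{2t}}$:

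$$\frac1n\sum_{i\in I_v}\prod_{p=1}^{2t}\chi^v_{j_{a_p}k_{a_p}}(\theta_{j_{a_p}};X_i)\le4^t(D_{\mathbf a}+\gamma).$$

Positivity of $\Pi-\pi_i$ lets us replace every $\pi_i$ by the single positive functional $\Pi$. Using (B.3) and $\Pi(1)\le2K$,

$$\frac1n\sum_{i\in I_v}\pi_i(\Xi_i^{2t})\le\Pi\Big(\frac1n\sum_{i\in I_v}\Xi_i^{2t}\Big)\le4^t\cdot4K\gamma.\tag{B.5}$$

Finally, (S.3) gives

$$\frac1n\sum_{i\in I_v}\pi_i(\Omega_i^{2t})\le L^{-2t}\sum_{\mathbf a}\delta^{|\{a_1,\dots,a_{2t}\}|}+\gamma\le\Big(\delta+\frac{2t}L\Big)^{2t}+\gamma.\tag{B.6}$$

For the last inequality, sum over one position at a time. New indices have total weight at most $L\delta$, and repeated indices have total weight at most $2t$.

**Step (v): Conclusion.** For any real $z_0$, the polynomial $z^{2t}-z_0^{2t}-2tz_0^{2t-1}(z-z_0)$ is nonnegative. It is therefore a sum of squares of polynomials of degree at most $t$. Substituting $z=f\in\mathcal P_1$ and $z_0=\pi_i(f)$ shows that $\pi_i(f)^{2t}\le\pi_i(f^{2t})$.

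For a sequence $(y_i)$, write $\|y_i\|_v=(n^{-1}\sum_{i\in I_v}y_i^{2t})^{1/(2t)}$. Since $\gamma=\eta^{2t}$ and $2t/L\le\eta$, (B.4)–(B.6) imply

$$\|\pi_i(\Psi_i)\|_v\le2\eta,\qquad\|\pi_i(\Xi_i)\|_v\le4K^{1/(2t)}\eta,\qquad\|\pi_i(\Omega_i)\|_v\le\delta+2\eta.$$

The last bound also holds for the feasible solution $\pi^*$ and for either orientation of the matching. It thus controls the averages over $a$ of the last two terms in (A.2).

Let $\overline W_i=L^{-1}\sum_a\pi_i\{W^v_{j_ak_a}(\theta_{j_a})\}$. For $i\in I_v$, (A.2) at $X_i$ is almost surely an inequality between $1$-local functions. Apply $\pi_i$, average over $a$ and use Minkowski's inequality to obtain

$$\|\overline W_i\|_v\le6A(M)K^{1/(2t)}\eta+3(\delta+2\eta)\le12A(M)K^{1/(2t)}\eta+3\delta=\epsilon/4.$$

The same bound holds for the quantity $\overline W_i'$ defined by the reverse orientation.

If $\{j,k\}\in H_i\triangle G_v$, then $\pi_i\{W^v_{jk}(\theta_j)\}\ge1/2$ or $\pi_i\{W^v_{kj}(\theta_k)\}\ge1/2$. Hence $e_i(B)\le2(\overline W_i+\overline W_i')$, and $\|e_i(B)\|_v\le\epsilon$. This is (A.3). □
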